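\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Bayesian Counterfactual Risk Minimization without Propensities:\\ A Risk Bound with Optimal Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PAC-Bayesian risk bound of London and Sandler, like its later refinements, needs the propensity of every logged action. We prove a bound that needs only a prior over logging policies, and that assumes nothing about the rewards beyond boundedness. Its leading term is that of a doubly robust estimator equipped with the true propensities and the best reward model in a given set. When all propensities are at least $\tau$, the bound implies a deviation of at most
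$(1+o(1))\big[\sqrt{\kappa/(2\tau n)}+\sqrt{1-\tau}\,\Gamma/(2\tau n)\big]$,
where $\kappa$ is the usual PAC-Bayesian complexity and $\Gamma$ is the complexity of the logging policy. A lower bound matches this sum, including both constants. The risk bound also holds, with a larger coefficient on $\Gamma$, when propensities are arbitrarily small. It gives a guarantee for logging policy regularization with learned propensities, which London and Sandler left open.
\end{abstract}

\section{Introduction}

A deployed recommendation system leaves a record of contexts, actions and rewards, and one would like to train its successor on that record. The record is biased toward the actions that the old policy preferred. The standard correction divides each reward by its \emph{propensity}, the probability with which the action was chosen. Often, however, nobody stored that probability, and the policy that produced it is no longer available.

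\emph{Counterfactual risk minimization} (CRM) \cite{sj15} learns from such logs by minimizing an upper bound on the risk. London and Sandler \cite{ls19} gave a PAC-Bayesian bound for this purpose, and a line of work has since tightened it \cite{sakhi23,aouali23,gnp24,sakhi24}. All of these bounds use the true propensities. London and Sandler asked what can be guaranteed when the propensities are learned. Some knowledge of the logging policy is necessary, because without a model for either the logging policy or the rewards, no estimator is uniformly consistent \cite{rr97}.

In this work, that knowledge is a prior over logging policies. It determines a complexity $\Gamma$, which is at most $\ln N$ if the logging policy is one of $N$ equally weighted candidates. We construct a risk estimator that is linear in the policy, and we bound its error for all posteriors at once. The quantity $\Gamma$ is absent from the leading term. It enters through a term of order $\Gamma/(\tau n)$, where $\tau$ is the truncation level and $n$ is the sample size. The idea is to pair the learned propensities with a reward forecast. The forecast need not be accurate. It is enough that its errors be nearly uncorrelated with the propensity errors, and an online forecaster can ensure this for any rewards.

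We then show that the resulting price is exact. For models of $N$ logging policies with propensities at least $\tau$, we identify the worst-case minimax error at small failure probability $\delta$ as
\[
(1+o(1))\left[\sqrt{\frac{\ln(1/\delta)}{2\tau n}}+\frac{\sqrt{1-\tau}\,\ln N}{2\tau n}\right].
\]
We end with mixed logit policies and softmax logging, where the missing propensities cost $O(n^{-1/2})$ in any dimension.

\section{Preliminaries}

Let $\mathcal X$ be a set of contexts and $\mathcal A$ a set of $k\ge2$ actions. A policy $\pi$ assigns a distribution $\pi(\cdot\mid x)$ on $\mathcal A$ to each context. A context $x$ and a reward function $\rho$, with values in $[0,1]$, are drawn from an unknown distribution. With $m(x,a):=\E[\rho(x,a)\mid x]$, the \emph{risk} is
\[
R(\pi):=1-\E_x\sum_a\pi(a\mid x)\,m(x,a).
\]
We observe $n$ i.i.d.\ examples $(x_i,a_i,r_i)$. Given $x_i$, the action $a_i$ is drawn from a \emph{logging policy} $\pi_0$, independently of $\rho_i$, and $r_i=\rho_i(x_i,a_i)$. As in \cite{ls19}, $\pi_0$ has full support. The propensities $p_i:=\pi_0(a_i\mid x_i)$ are not observed. We write $\E_i$ and $\Var_i$ for the mean and variance given the first $i-1$ examples. All classes of functions are assumed jointly measurable.

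A distribution $Q$ on a set $\cH$ of hypotheses $h:\mathcal X\to\mathcal A$ induces the \emph{Bayesian policy} $\pi_Q(a\mid x):=\Pr_{h\sim Q}\{h(x)=a\}$. We fix a prior $P$ on $\cH$ and $\delta\in(0,1)$, and write
\[
\ell:=\ln\frac{10n}{\delta},\qquad \kappa=\kappa(Q):=\KL(Q\|P)+\ell .
\]

\subsection{Counterfactual Risk Minimization}

London and Sandler analyze the truncated inverse propensity score (IPS) estimator,
$\hat R^{\rm IPS}(\pi):=1-\frac1n\sum_i r_i\pi(a_i\mid x_i)/\max\{p_i,\tau\}$.
Their main theorem states that, with probability at least $1-\delta$, for all $Q$,
\begin{equation}\label{eq:source}
R(\pi_Q)\le\hat R^{\rm IPS}(\pi_Q)
+\sqrt{\frac{2\big(\hat R^{\rm IPS}(\pi_Q)-1+\frac1\tau\big)\big(\KL(Q\|P)+\ln\frac n\delta\big)}{\tau(n-1)}}
+\frac{2\big(\KL(Q\|P)+\ln\frac n\delta\big)}{\tau(n-1)} .
\end{equation}
When $\tau\le1/2$ and the empirical risk is nonnegative, the middle term has order $\tau^{-1}\sqrt{\kappa/n}$. The tightest successor that we know is the \emph{logarithmic smoothing} bound of Sakhi et al.\ \cite{sakhi24}. For fixed $\lambda>0$, with probability at least $1-\delta$, for all $Q$,
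\begin{equation}\label{eq:ls}
R(\pi_Q)\le1-\frac1\lambda\left[\exp\left(\frac1n\sum_{i}\pi_Q(a_i\mid x_i)\ln\Big(1+\frac{\lambda r_i}{p_i}\Big)-\frac{\KL(Q\|P)+\ln\frac1\delta}{n}\right)-1\right].
\end{equation}
For small $\lambda$, its slack is governed by the variance of the IPS terms. For finite policy classes, Ryu et al.\ \cite{ryu25} adapt to the IPS variance without tuning.

\subsection{Learned Propensities}

Strehl et al.\ \cite{strehl10} substitute learned propensities into truncated IPS. Their bound pays $1/\tau$ times the root mean squared propensity error, which is of order $\sqrt{\ln N/n}$ for $N$ candidates. Xie et al.\ \cite{xie19} study the same substitution asymptotically for parametric models. Doubly robust methods \cite{dudik11,aw21} pay a product of two errors, and so gain in rate when the rewards can also be learned.

The closest work concerns a single estimand. Wang and Shah \cite{ws20} estimate a treatment effect with a sparse logistic propensity model and arbitrary outcome regressions. They choose control variates that make the propensity error second order. Hirshberg and Wager \cite{hw21} obtain a similar effect from an outcome model. Gu et al.\ \cite{gu26a} and Gu \cite{gu26b} remove first-order nuisance errors for black-box classes, with lower bounds that match in rate. The possibility of a second-order error is therefore known. Our contribution is a bound that is uniform over posteriors, allows any model of the logging policy and arbitrarily small propensities, and has the optimal constant under overlap.

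\section{PAC-Bayesian Analysis}

Let $\Lambda$ be a prior on a set $\Pi$ of candidate logging policies, each with full support. Let $\Xi$ be a prior on a countable set $\cF$ of reward models $f:\mathcal X\times\mathcal A\to[0,1]$, and put $\Gamma_f:=\ln(1/\Xi(f))$. The reward models serve only to reduce variance, and none of them has to be correct. We fix $\tau\in(0,1)$ and treat two settings together, each with its own step size $\eta$.
\begin{itemize}
\item \emph{General setting.} Propensities may be arbitrarily small, $\cF=\{0\}$, and $\eta:=\tau/5$.
\item \emph{Overlap setting.} The policy $\pi_0$ and all policies in $\Pi$ give every action probability at least $\tau$, the set $\cF$ is arbitrary, and $\eta:=2\tau/\sqrt{1-\tau}$.
\end{itemize}
Overlap forces $\tau\le1/2$, so $\tau/5\le\eta\le\sqrt8\,\tau$ in both settings.

With $\Delta_\pi(x,a):=\ln\big(\pi(a\mid x)/\pi_0(a\mid x)\big)$, we define the \emph{complexity of the logging policy} as
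\begin{equation}\label{eq:gamma}
\Gamma:=\inf_\nu\Big\{\KL(\nu\|\Lambda)+8n\sup_{x,a}\Big(\big|\E_{\pi\sim\nu}\Delta_\pi(x,a)\big|+\E_{\pi\sim\nu}\Delta_\pi(x,a)^2\Big)\Big\},
\end{equation}
where $\nu$ ranges over distributions on $\Pi$. This is a variant of the index of resolvability \cite{bc91}. A point mass gives $\Gamma\le\ln(1/\Lambda(\{\pi_0\}))$. Section~\ref{sec:logit} treats a continuous prior. We assume that $\Gamma$, $\Gamma_f$ and $\kappa$ are finite, since our bounds are otherwise trivial.

\subsection{The Estimator}

We truncate the weight $1/z$ by following its tangent line below $\tau$:
\[
w(z):=\begin{cases}1/z,&z\ge\tau,\\(2\tau-z)/\tau^2,&z<\tau,\end{cases}
\qquad u(z):=-zw'(z)=\frac{z}{\max\{z,\tau\}^2},
\qquad c(z):=zw(z)=1-\Big(1-\frac z\tau\Big)_+^2 .
\]
Note that $u\le w\le2/\tau$, $u\le1/\tau$ and $zu(z)\le1$. Our target is the \emph{truncated risk},
\[
R_\tau(\pi):=1-\E_x\sum_a\pi(a\mid x)\,c\big(\pi_0(a\mid x)\big)\,m(x,a).
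\]
Since $\min\{z/\tau,1\}\le c(z)\le1$, we have $R(\pi)\le R_\tau(\pi)\le\E\hat R^{\rm IPS}(\pi)$. The truncation bias is thus pessimistic, and no larger than in \eqref{eq:source}. Under overlap, $R_\tau=R$.

Given a propensity forecast $q\in(0,1)$ and a reward forecast $g\in[0,1]$, the \emph{score} of action $a$ on example $i$ is
\[
Z_i(a;q,g):=\one\{a_i=a\}\,r_i\,w(q)-g\,u(q)\big(\one\{a_i=a\}-q\big)\ \in[-1/\tau,\,2/\tau].
\]
For $q\ge\tau$, this is the doubly robust score $g+\one\{a_i=a\}(r_i-g)/q$. Our benchmark is the variance of the score that uses the true propensities and the model $f$:
\[
Z_i^f(h):=Z_i\big(h(x_i);\,\pi_0(h(x_i)\mid x_i),\,f(x_i,h(x_i))\big),
\qquad \cV_f(Q):=\E_{h\sim Q}\Var\big(Z^f_1(h)\big).
\]
For every $f$, the mean of $Z_i^f(h)$ is $1-R_\tau(h)$. Taking second moments about $0$ and about $1/2$ gives
\begin{equation}\label{eq:varbounds}
\cV_0(Q)\le\frac2\tau,\qquad\text{and, under overlap,}\qquad \cV_{1/2}(Q)\le\frac1{4\tau}.
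\end{equation}

The forecasts come from one pass over the data. We maintain a distribution $W_i$ over triples $(h,\pi,s)$, where $h\in\cH$, $\pi\in\Pi$, and the label $s$ lies in the disjoint union of $\{-1,0,1\}$ and $\cF$. Under $W_1$ the coordinates are independent, with $h\sim P$ and $\pi\sim\Lambda$. Each numerical label has probability $1/4$, and the label $f$ has probability $\Xi(f)/4$. In round $i$, the propensity forecast is
\[
q_i(a\mid x):=\E_{W_i}[\pi(a\mid x)].
\]
Writing $q=q_i(a\mid x)$, each triple responds to a reward forecast $g$ with a \emph{tilt}
\[
t:=\one\{h(x)=a\}\cdot
\begin{cases}
s\,\eta\,\big(w(q)-w(\pi(a\mid x))\big),&s\in\{-1,0,1\},\\
(1-q)\,\tau^2u(q)^2\,\big(f(x,a)-g\big),&s=f\in\cF,
\end{cases}
\]
and, if the reward is $r$, earns the factor
\begin{equation}\label{eq:factor}
F:=\frac{\pi(a\mid x)}{q}\exp\Big(t(r-g)-\frac{t^2}{8}\Big).
\end{equation}
We let $g_i(x,a)$ be the smallest $g\in[0,1]$ such that $\E_{W_i}F\le1$ for all $r\in[0,1]$.

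Such a $g$ exists. The function $\varphi_r(g):=\E_{W_i}F$ is continuous in $g$, and Hoeffding's lemma gives $g\varphi_1(g)+(1-g)\varphi_0(g)\le1$. The closed sets $\{\varphi_0\le1\}\ni0$ and $\{\varphi_1\le1\}\ni1$ therefore cover $[0,1]$, so they intersect. Convexity in $r$ handles the remaining rewards.

Let $F_i(h,\pi,s)$ be the factor \eqref{eq:factor} at $(x_i,a_i,r_i)$ and $g=g_i(x_i,a_i)$. We update $dW_{i+1}\propto F_i\,dW_i$, and define
\[
Z_i(a):=Z_i\big(a;\,q_i(a\mid x_i),\,g_i(x_i,a)\big),\qquad
\hat R(\pi):=1-\frac1n\sum_{i=1}^n\sum_a\pi(a\mid x_i)\,Z_i(a).
\]
The functions $q_i$ and $g_i$ are determined by the first $i-1$ examples. The estimator uses neither $\pi_0$ nor $\Gamma$.

\begin{remark}
The choice of $g_i$ is an instance of \emph{defensive forecasting} \cite{vts05}, with the Hoeffding factors used in \cite{cv10}. Adjusting a reward model along inverse propensities goes back to targeted learning \cite{vr06}. Doing so for a whole class of propensity models is the idea of universal adaptability \cite{kim22}. Our constant comes from tilting by a \emph{difference} of weights and multiplying by the likelihood ratio $\pi/q$, whose expected logarithm pays for the penalty $t^2/8$.
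\end{remark}

The next lemma holds for every dataset. Evaluate \eqref{eq:factor} at $\pi=\pi_0$, and write
\[
\ln F_i(h,\pi_0,s)=\ln\frac{p_i}{q_i(a_i\mid x_i)}+Y_i(h,s),\qquad L:=\sum_i\ln\frac{p_i}{q_i(a_i\mid x_i)} .
\]

\begin{lemma}\label{lem:path}
For all $Q$ and all labels $s$, with $\Gamma_s:=0$ for numerical labels,
\[
L+\E_{h\sim Q}\sum_iY_i(h,s)\le\KL(Q\|P)+\Gamma+\Gamma_s+\ln4 .
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:path}.

\subsection{Bounding the Bias and Variance}

We use the PAC-Bayes--Bernstein inequality of Seldin et al.\ \cite{seldin12} in the following form.

\begin{lemma}\label{lem:bern}
Let $X_i(h)$ be a function of the first $i$ examples, with values in a fixed interval of length $b$. With probability at least $1-2ne^{-\ell}$, for all $Q$,
\[
\Big|\E_{h\sim Q}\sum_i\big(X_i(h)-\E_iX_i(h)\big)\Big|\le\sqrt{2\kappa\,\E_{h\sim Q}\sum_i\Var_iX_i(h)}+\frac{2b\kappa}3 .
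\]
\end{lemma}

We also need some elementary inequalities. For $p,q\in(0,1)$, let
\[
\chi(p,q):=\frac{(p-q)^2}{2\max\{p,q\}\,(1-\min\{p,q\})},\qquad
e(p,q):=p\big(w(q)-w(p)\big)-u(q)(p-q).
\]

\begin{lemma}\label{lem:elem}
Let $p,q\in(0,1)$, with $p,q\ge\tau$ in the overlap setting, and let $t:=\eta(w(q)-w(p))$.
\begin{enumerate}
\item[(a)] $p\,(w(q)-w(p))^2\le8\chi(p,q)/\tau^2$.
\item[(b)] $|t|\le2$, $e(p,q)\ge0$, and $pt^2/8+\eta\,e(p,q)\le\chi(p,q)$.
\item[(c)] For positive probability vectors $(p_a)$, $(q_a)$ and $\theta\in(0,1)$,
$\sum_ap_a^{1-\theta}q_a^\theta\le1-\theta(1-\theta)\max_a\chi(p_a,q_a)$.
\end{enumerate}
\end{lemma}
\noindent Both lemmas are proved in Appendix~\ref{app:tools}.

For a given round $i$, context $x$ and action $a$, we abbreviate $p=\pi_0(a\mid x)$, $q=q_i(a\mid x)$, $g=g_i(x,a)$, $m=m(x,a)$ and $f=f(x,a)$. For a quantity $\psi_i(x,a)$, we put $\langle\psi\rangle:=\sum_i\E_x\E_{h\sim Q}\,\psi_i(x,h(x))$, where $x$ is a fresh context. Finally, let
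\[
T:=\sum_i\E_x\max_a\chi(p,q)\ \ge\langle\chi\rangle,\qquad
\bar Z(Q):=\frac1n\E_{h\sim Q}\sum_i\E_iZ_i(h(x_i)),\qquad
\zeta:=\sqrt{\kappa(\kappa+\Gamma)} .
\]

\begin{lemma}\label{lem:bias}
With probability at least $1-(4n+1)e^{-\ell}$, for all $Q$,
\begin{equation}\label{eq:TL}
T\le6(\kappa+\Gamma),\qquad L\ge T-5\zeta,
\end{equation}
and
\[
\big|\bar Z(Q)-\big(1-R_\tau(\pi_Q)\big)\big|\le\frac{\Gamma+22\zeta}{\eta n}.
\]
\end{lemma}
\begin{proof}
Let $\theta:=\frac12\sqrt{\ell/(\ell+\Gamma)}\le\frac12$, which does not depend on the data. By Lemma~\ref{lem:elem}(c),
\[
\E_i\big(q_i(a_i\mid x_i)/p_i\big)^\theta\le\exp\big(-\theta(1-\theta)\E_x\max_a\chi(p,q)\big).
\]
Hence $\exp(-\theta L+\theta(1-\theta)T)$ has mean at most one. By Markov's inequality, $L\ge(1-\theta)T-\ell/\theta$ with probability at least $1-e^{-\ell}$. Lemma~\ref{lem:path}, with $Q=P$ and the numerical label $s=0$, gives $L\le\Gamma+\ell$. Therefore $T\le6(\ell+\Gamma)$, and
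\[
T-L\le\theta T+\ell/\theta\le5\sqrt{\ell(\ell+\Gamma)} .
\]
Since $\ell\le\kappa$, this proves \eqref{eq:TL}.

Given the past and $x_i=x$, the mean of $Z_i(a)$ is $pm\,w(q)-g\,u(q)(p-q)$. It exceeds $c(p)m$ by
\[
\beta:=p\big(w(q)-w(p)\big)(m-g)+g\,e(p,q),
\]
so $\bar Z(Q)-(1-R_\tau(\pi_Q))=\langle\beta\rangle/n$. Let $s=\pm1$, $a=h(x)$ and $t=\eta(w(q)-w(p))$. Under the same conditioning, Lemma~\ref{lem:elem}(b) gives
\[
\E\,Y_i(h,s)=s\,pt\,(m-g)-\frac{pt^2}8=s\eta\beta-s\eta g\,e(p,q)-\frac{pt^2}8\ \ge\ s\eta\beta-\chi(p,q).
\]
It also gives $|Y_i(h,s)|\le\frac54|t|\,\one\{a_i=a\}\le\frac52$, and so $\E\,Y_i(h,s)^2\le\frac{25}2\chi(p,q)$. We apply Lemma~\ref{lem:bern}, with $b=5$, once for each sign. Its right-hand side is at most $5\sqrt{\kappa T}+\frac{10}3\kappa\le16\zeta$. Thus
\[
s\eta\langle\beta\rangle\le T+\E_{h\sim Q}\sum_iY_i(h,s)+16\zeta
\le L+\E_{h\sim Q}\sum_iY_i(h,s)+21\zeta\le\Gamma+22\zeta .
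\]
The last step uses Lemma~\ref{lem:path} and $\KL(Q\|P)+\ln4\le\kappa\le\zeta$.
\end{proof}

The labels $f\in\cF$ ensure that removing the bias does not inflate the variance.

\begin{lemma}\label{lem:var}
Outside an event of probability at most $2ne^{-\ell}$, whenever \eqref{eq:TL} holds we have, for all $Q$ and $f\in\cF$,
\[
\sqrt{\E_{h\sim Q}\sum_i\Var_iZ_i(h(x_i))}\le\sqrt{n\cV_f(Q)}+\frac{30}\tau\sqrt{\kappa+\Gamma+\Gamma_f}.
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:var}.

\subsection{Risk Bounds}

We can now prove our main result.

\begin{theorem}\label{thm:main}
In either setting, for any $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every posterior $Q$ and every $f\in\cF$ satisfy
\begin{equation}\label{eq:main}
\big|R_\tau(\pi_Q)-\hat R(\pi_Q)\big|\le\sqrt{\frac{2\cV_f(Q)\,\kappa}{n}}+\frac{\Gamma}{\eta n}+\frac{155\sqrt{\kappa(\kappa+\Gamma+\Gamma_f)}}{\tau n}.
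\end{equation}
In particular, the right-hand side bounds $R(\pi_Q)-\hat R(\pi_Q)$.
\end{theorem}
\begin{proof}
Let $G:=\kappa+\Gamma+\Gamma_f$. We apply Lemma~\ref{lem:bern} to $Z_i(h(x_i))$, with $b=3/\tau$, and then Lemma~\ref{lem:var}:
\[
n\big|1-\hat R(\pi_Q)-\bar Z(Q)\big|\le\sqrt{2n\cV_f(Q)\kappa}+\frac{30\sqrt{2\kappa G}+2\kappa}\tau\le\sqrt{2n\cV_f(Q)\kappa}+\frac{45\sqrt{\kappa G}}\tau .
\]
We add the bound of Lemma~\ref{lem:bias}, in which $22\zeta/\eta\le110\sqrt{\kappa G}/\tau$. The failure probabilities sum to $(8n+1)e^{-\ell}\le\delta$.
\end{proof}

In the general setting, \eqref{eq:varbounds} bounds the first term by $2\sqrt{\kappa/(\tau n)}$. This gains a factor of order $\sqrt\tau$ over \eqref{eq:source}, a gain that earlier refinements obtained using the propensities. A known logging policy is the special case $\Gamma=0$.

Under overlap, the theorem improves on the variance in \eqref{eq:ls} even in that special case. The model $f$ may be chosen in hindsight for each posterior, and $\Gamma_f$ appears only in the remainder. If $0\in\cF$, the best $\cV_f$ is at most the IPS variance. If rewards are deterministic and $m\in\cF$, then $\cV_m\le1/4$, whereas the IPS variance can have order $1/\tau$.

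Taking $\cF=\{1/2\}$ and using \eqref{eq:varbounds} gives a bound with no variance term.

\begin{corollary}\label{cor:sharp}
In the overlap setting with $\cF=\{1/2\}$, with probability at least $1-\delta$, for all $Q$,
\[
\big|R(\pi_Q)-\hat R(\pi_Q)\big|\le\left(1+220\sqrt{\frac{\kappa+\Gamma}{\tau n}}\right)\sqrt{\frac{\kappa}{2\tau n}}+\frac{\sqrt{1-\tau}\;\Gamma}{2\tau n}.
\]
\end{corollary}

The factor in parentheses tends to one whenever $(\kappa+\Gamma)/(\tau n)\to0$. In that regime, the missing propensities cost nothing to first order as long as $\Gamma=o(\sqrt{\tau n\kappa})$.

We can also let the data measure the variance. The next result is a version of \eqref{eq:ls} without propensities. Its right-hand side is determined by the data and any upper bound on $\Gamma$.

\begin{theorem}\label{thm:emp}
In either setting, for any fixed $\lambda\in(0,\tau)$, with probability at least $1-\delta$, for all $Q$,
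\[
R(\pi_Q)\le1-\frac1\lambda\left[\exp\left(\frac1n\sum_{i,a}\pi_Q(a\mid x_i)\ln\big(1+\lambda Z_i(a)\big)-\frac{\KL(Q\|P)+\ln\frac2\delta}{n}\right)-1\right]+\frac{\Gamma+22\zeta}{\eta n}.
\]
\end{theorem}
\begin{proof}
Since $Z_i\ge-1/\tau$, the product $\prod_i\big(1+\lambda Z_i(h(x_i))\big)/\big(1+\lambda\E_iZ_i(h(x_i))\big)$ is positive, and it has mean one. We integrate over $h\sim P$, and apply Markov's inequality, the Donsker--Varadhan inequality and Jensen's inequality. With probability at least $1-\delta/2$, for all $Q$,
\[
\sum_{i,a}\pi_Q(a\mid x_i)\ln\big(1+\lambda Z_i(a)\big)\le n\ln\big(1+\lambda\bar Z(Q)\big)+\KL(Q\|P)+\ln\tfrac2\delta .
\]
Now solve for $\bar Z(Q)$ and apply Lemma~\ref{lem:bias}, which fails with probability at most $\delta/2$.
\end{proof}

\begin{remark}\label{rem:priors}
The forecaster may start from a prior $P'$ other than $P$. Its prior enters the analysis only through Lemma~\ref{lem:path}, where $\KL(Q\|P)$ becomes $\KL(Q\|P')$. Inequality \eqref{eq:TL} is unchanged (take $Q=P'$ in its proof), and all later bounds hold with $\Gamma$ replaced by $\Gamma+\KL(Q\|P')$. The prior $P$ in the leading term may then depend on the unknown logging policy.
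\end{remark}

\section{Optimality of the Constants}

We now show that the two terms of Corollary~\ref{cor:sharp} are necessary, and that they add. This is so even for one hypothesis and two actions. Let
\[
\varepsilon_n:=\sqrt{\frac{\ln(1/\delta)}{2\tau n}}+\frac{\sqrt{1-\tau}\,\ln N}{2\tau n}.
\]

\begin{theorem}\label{thm:lower}
Fix $\tau\in(0,1/2)$ and $\alpha\in(0,1)$. Let $N=N_n\to\infty$ and $\delta=\delta_n\to0$, with $\ln(N/\delta)=o(n)$. For all large $n$, there are a context distribution, a hypothesis $h$, and a set $\Pi$ of $N$ policies with all propensities at least $\tau$, such that the following holds. For every estimator $\tilde R$, some $\pi_0\in\Pi$ and some reward distribution give
\[
\Pr\big\{|\tilde R-R(h)|\ge\alpha\,\varepsilon_n\big\}>\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It hides a correlation between propensities and rewards, as Robins and Ritov \cite{rr97} do, and sets its strength just below the threshold for detecting one signal among $N$ (cf.\ \cite{is03}).

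Suppose also that $\ln n=o(\ln(1/\delta))$. For one hypothesis and any set of $N$ policies with overlap $\tau$, Corollary~\ref{cor:sharp} with uniform $\Lambda$ gives error at most $(1+o(1))\varepsilon_n$ with probability at least $1-\delta$. The worst-case minimax error is therefore $(1+o(1))\varepsilon_n$, whichever of the two terms is larger.

\begin{remark}
Theorem~\ref{thm:lower} tests $\kappa$ through $\ln(1/\delta)$. It does not exclude a bound that gives $\KL(Q\|P)$ a separate, smaller coefficient. Nor do we claim that the coefficient $5$ on $\Gamma/(\tau n)$ is optimal in the general setting.
\end{remark}

\section{Mixed Logit Models}\label{sec:logit}

We return to the policy class of \cite{ls19}. Let $\phi(x,a)\in\mathbb R^d$ satisfy $\|\phi(x,a)\|\le B$, and let $\varsigma_\mu(a\mid x)\propto\exp(\mu\cdot\phi(x,a))$ be the softmax policy. Suppose that $\pi_0=\varsigma_{\mu_0}$ for an unknown $\mu_0$ with $\|\mu_0\|\le C$. We take $\Lambda$ to be the law of $\varsigma_\mu$ under $\mu\sim\mathcal N(0,v_0I)$.

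\begin{lemma}\label{lem:softmax}
If $v_0=C^2/d$, then $\Gamma\le1+\frac d2+\frac d2\ln(1+40nB^2C^2/d)$. If $v_0=C/(9B\sqrt n)$ and $BC\le9\sqrt n$, then $\Gamma\le9BC\sqrt n$.
\end{lemma}
\begin{proof}
In \eqref{eq:gamma}, let $\nu$ be the law of $\varsigma_{\mu_0+y}$, where $y\sim\mathcal N(0,vI)$ and $v\le\min\{v_0,B^{-2}\}$. Then
\[
\Delta_\pi(x,a)=y\cdot\phi(x,a)-\ln\E_{a'\sim\pi_0(\cdot\mid x)}e^{y\cdot\phi(x,a')} .
\]
Jensen's inequality, applied to each of the two expectations in turn, gives $-vB^2/2\le\E\Delta_\pi\le0$. As a function of $y$, $\Delta_\pi$ is $2B$-Lipschitz, so its variance is at most $4vB^2$ by the Gaussian Poincar\'e inequality. Hence $|\E\Delta_\pi|+\E\Delta_\pi^2\le5vB^2$, and
\[
\Gamma\le\frac{C^2}{2v_0}+\frac d2\ln\frac{v_0}v+40nvB^2 .
\]
Take $1/v=1/v_0+40nB^2$ for the first claim and $v=v_0$ for the second.
\end{proof}

A \emph{mixed logit} posterior $Q_\mu$ draws softmax parameters from $\mathcal N(\mu,\sigma^2I)$, adds standard Gumbel noise to each action's linear score, and plays the maximizer. \emph{Logging policy regularization} penalizes the distance from $\mu$ to the fitted logging parameters,
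\[
\hat\mu:=\arg\min_{\mu'}\ -\frac1n\sum_i\ln\varsigma_{\mu'}(a_i\mid x_i)+\lambda_0\|\mu'\|^2 .
\]
This loss is convex and $2B$-Lipschitz. For such a loss, London and Sandler \cite[Appendix A.4]{ls19}, building on \cite{liu17}, show that with probability at least $1-\delta/2$,
\begin{equation}\label{eq:stab}
\|\hat\mu-\E\hat\mu\|\le\xi:=\frac{2B}{\lambda_0}\sqrt{\frac{2\ln(4/\delta)}n}.
\end{equation}
Their resulting risk bound still needs the true propensities. The following one does not.

\begin{corollary}
Fix $\sigma,\lambda_0>0$, and let $BC\le9\sqrt n$. Run the forecaster in the general setting, with $v_0=C/(9B\sqrt n)$ and $P'=Q_0$. With probability at least $1-\delta$, for all $\mu\in\mathbb R^d$,
\[
R(\pi_{Q_\mu})\le\hat R(\pi_{Q_\mu})+2\sqrt{\frac{\hat\kappa}{\tau n}}+\frac{5\hat\Gamma+155\sqrt{\hat\kappa(\hat\kappa+\hat\Gamma)}}{\tau n},
\]
where
\[
\hat\kappa:=\frac{(\|\mu-\hat\mu\|+\xi)^2}{2\sigma^2}+\ln\frac{20n}\delta,\qquad
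\hat\Gamma:=9BC\sqrt n+\frac{\|\mu\|^2}{2\sigma^2}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} and Remark~\ref{rem:priors} at level $\delta/2$, with $P=Q_{\E\hat\mu}$. Then use \eqref{eq:varbounds}, Lemma~\ref{lem:softmax}, the bound $\KL(Q_\mu\|Q_{\mu'})\le\|\mu-\mu'\|^2/(2\sigma^2)$, and \eqref{eq:stab}.
\end{proof}

\section{Conclusion}

We have shown that a prior over logging policies can take the place of logged propensities in PAC-Bayesian CRM. The leading term of the risk bound is that of the best doubly robust estimator in a given family. Under overlap, the additional cost is $\sqrt{1-\tau}\,\Gamma/(2\tau n)$ up to lower-order terms, and this is asymptotically optimal in the worst case.

These results are statistical. Evaluating the bounds requires an upper bound on $\Gamma$, and we have not optimized the constants in the remainder. The forecaster integrates over hypotheses and logging policies, and computing it efficiently for large classes remains open.

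\appendix

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

By the update rule and the choice of $g_i$, we have $\E_{W_1}\prod_iF_i=\prod_i\E_{W_i}F_i\le1$. Let $\nu$ be any distribution for which the objective in \eqref{eq:gamma} is finite. The Donsker--Varadhan inequality, applied to the product of $Q$, $\nu$ and the point mass at $s$, gives
\begin{equation}\label{eq:dv}
\E_{h\sim Q}\E_{\pi\sim\nu}\sum_i\ln F_i(h,\pi,s)\le\KL(Q\|P)+\KL(\nu\|\Lambda)+\Gamma_s+\ln4 .
\end{equation}
It remains to replace $\pi$ by $\pi_0$. Fix $i$ and $h$. Write $\Delta=\Delta_\pi(x_i,a_i)$, $q=q_i(a_i\mid x_i)$, $g=g_i(x_i,a_i)$ and $D=w(p_ie^\Delta)-w(p_i)$. If $s=\pm1$ and $h(x_i)=a_i$, then
\[
\ln F_i(h,\pi,s)-\ln F_i(h,\pi_0,s)=\Delta-s\eta(r_i-g)D+\frac{\eta^2}4\big(w(q)-w(p_i)\big)D-\frac{\eta^2}8D^2 .
\]
In all other cases the difference is $\Delta$.

The derivative of $y\mapsto\tau w(e^y)$ is $-e^{-|y-\ln\tau|}$, which is at most one in absolute value and is $1$-Lipschitz. Hence
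\[
\tau|\E_\nu D|\le|\E_\nu\Delta|+\tfrac12\E_\nu\Delta^2,\qquad\tau^2\E_\nu D^2\le\E_\nu\Delta^2 .
\]
Since $\eta^2\le8\tau^2$ and $|w(q)-w(p_i)|\le2/\tau$, the $\nu$-mean of the difference is at least
\[
-|\E_\nu\Delta|-7\tau|\E_\nu D|-\tau^2\E_\nu D^2\ \ge\ -8\big(|\E_\nu\Delta|+\E_\nu\Delta^2\big).
\]
We sum over $i$, substitute into \eqref{eq:dv}, and take the infimum over $\nu$. \qed

\subsection{Proofs of Lemmas~\ref{lem:bern} and~\ref{lem:elem}}\label{app:tools}

We start with Lemma~\ref{lem:bern}. For $0<\lambda<3/b$, Bernstein's moment bound states that
\[
\ln\E_ie^{\pm\lambda(X_i-\E_iX_i)}\le\frac{\lambda^2\Var_iX_i}{2(1-\lambda b/3)} .
\]
Let $V:=\E_Q\sum_i\Var_iX_i\le nb^2/4$, and take $1/\lambda=(j+1)b/3$. We integrate the associated exponential supermartingale over $P$, and apply the Markov and Donsker--Varadhan inequalities. For each sign and each $j\in\{1,\dots,n\}$, with probability at least $1-e^{-\ell}$, for all $Q$,
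\[
\pm\E_Q\sum_i(X_i-\E_iX_i)\le\frac{3V}{2jb}+\frac{(j+1)b\kappa}3 .
\]
Let $j^*:=(3/b)\sqrt{V/(2\kappa)}$. Since $\kappa\ge\ln10$, we have $j^*\le\sqrt n$. After a union bound we may therefore choose $j=\max\{1,\lceil j^*\rceil\}\in[j^*,j^*+1]$, which gives the claim. \qed

\medskip
For Lemma~\ref{lem:elem}, let $M:=\max\{p,q\}$ and $\chi:=\chi(p,q)$, so that $(p-q)^2/M\le2\chi$. The functions $w$ and $c'(z)=\frac2\tau(1-z/\tau)_+$ are convex and nonincreasing, with values in $[0,2/\tau]$. For such a function, the average absolute slope between $p$ and $q$ is at most that on $[0,M]$. Thus
\begin{equation}\label{eq:slope}
\max\big\{|w(p)-w(q)|,\ |c'(p)-c'(q)|\big\}\le\frac{2|p-q|}{\tau M}.
\end{equation}
Part (a) follows, since $p\le M$.

For (b), the identity $c'=w-u$ gives $e(p,q)=c(q)+c'(q)(p-q)-c(p)$. By concavity of $c$ and \eqref{eq:slope},
\[
0\le e(p,q)\le|p-q|\,|c'(p)-c'(q)|\le4\chi/\tau .
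\]
In the general setting, $|t|\le2/5$ and $pt^2/8+\eta e(p,q)\le(\frac1{25}+\frac45)\chi\le\chi$. In the overlap setting, $e(p,q)=0$ and $|t|\le\eta(1/\tau-1)\le2$. Moreover, $pq^2\ge M\tau^2$ and $1-\tau\ge1-\min\{p,q\}$, so
\[
\frac{pt^2}8=\frac{\tau^2(p-q)^2}{2(1-\tau)pq^2}\le\frac{(p-q)^2}{2(1-\tau)M}\le\chi .
\]

For (c), we use the inequality of Cartwright and Field \cite{cf78}: for $y,z>0$,
\[
y^{1-\theta}z^\theta\le(1-\theta)y+\theta z-\theta(1-\theta)\frac{(y-z)^2}{2\max\{y,z\}} .
\]
(By symmetry, assume $z\le y$, and expand to second order in $z$ around $y$.) Fix an action $a$. By H\"older's inequality, the other actions contribute at most $(1-p_a)^{1-\theta}(1-q_a)^\theta$ to the sum. We apply the displayed inequality to $(p_a,q_a)$ and to $(1-p_a,1-q_a)$, and conclude with
\[
\frac1{\max\{p_a,q_a\}}+\frac1{1-\min\{p_a,q_a\}}\ge\frac1{\max\{p_a,q_a\}(1-\min\{p_a,q_a\})} .
\]
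This proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}

Let $G:=\kappa+\Gamma+\Gamma_f$, and write $u=u(q)$, $w=w(q)$ and $\chi=\chi(p,q)$. By \eqref{eq:TL}, $\langle\chi\rangle\le6G$ and $L\ge-5G$. Define
\[
A:=p(1-q)\tau^2u^2(f-g)(m-g),\qquad K:=p(1-q)\tau^2u^2(f-g)^2 .
\]
In this proof, a plain $\E$ is conditional on the past and on $x_i=x$, and the action is $a=h(x)$.

We first bound $\langle A\rangle$. The tilt for the label $f$ satisfies $|t|\le1$ and $pt^2\le K$. Hence
\[
|Y_i(h,f)|\le\tfrac98,\qquad \E\,Y_i(h,f)\ge A-K/8,\qquad \E\,Y_i(h,f)^2\le\tfrac{81}{64}K .
\]
We apply Lemma~\ref{lem:bern} on $\cH\times\cF$ with prior $P\times\Xi$. The posterior that pairs $Q$ with $f$ has complexity $\kappa+\Gamma_f\le G$. Outside an event of probability $2ne^{-\ell}$, the deviation is thus at most
\[
\sqrt{\tfrac{81}{32}G\langle K\rangle}+\tfrac32G\le\tfrac18\langle K\rangle+7G .
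\]
Lemma~\ref{lem:path} gives $\E_Q\sum_iY_i(h,f)\le G-L\le6G$. Therefore,
\begin{equation}\label{eq:AK}
\langle A-K/4\rangle\le13G .
\end{equation}

Next, we replace $g$ by $f$. Let $z_h:=1-R_\tau(h)\in[0,1]$. Using $\E(\one\{a_i=a\}-q)^2=p(1-q)+q(q-p)$, we find that
\begin{align*}
J&:=\E\big(Z_i(a;q,g)-z_h\big)^2-\E\big(Z_i(a;q,f)-z_h\big)^2\\
&=p(1-q)\big[2(f-g)\,m\,wu+(g^2-f^2)u^2\big]+(g-f)\,u\,(q-p)\big[(g+f)uq-2z_h\big].
\end{align*}
We have $(f-g)w\le(f-g)u$. Indeed, $w=u$ under overlap, while $f=0$ and $w\ge u$ in the general setting. Also, $2(f-g)m+g^2-f^2=2(f-g)(m-g)-(f-g)^2$, and the last bracket lies in $[-2,2]$. Since $\tau\le1$,
\[
\tau^2J\le2A-K+2\tau u\,|f-g|\,|p-q| .
\]
The inequality $\max\{p,q\}(1-\min\{p,q\})\le p(1-q)+|p-q|$ gives $(p-q)^2\le2\chi\,(p(1-q)+|p-q|)$. It follows that $|p-q|\le2\chi+\sqrt{2\chi p(1-q)}$. As $\tau u|f-g|\le1$,
\[
2\tau u\,|f-g|\,|p-q|\le4\chi+2\sqrt{2\chi K}\le8\chi+K/2 .
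\]
With \eqref{eq:AK}, this yields $\tau^2\langle J\rangle\le26G+48G=74G$.

Finally, we replace $q$ by $p$. Since $|u'|=|w'|$ away from $\tau$ and $w$ is monotone, $|u(q)-u(p)|\le|w(q)-w(p)|$. The function $zu(z)=\min\{z/\tau,1\}^2$ is $(2/\tau)$-Lipschitz. Hence
\[
|Z_i(a;q,f)-Z_i(a;p,f)|\le2\,\one\{a_i=a\}\,|w(q)-w(p)|+2|p-q|/\tau .
\]
By Lemma~\ref{lem:elem}(a) and $(p-q)^2\le2\chi$, the conditional second moment of this difference is at most $72\chi/\tau^2$. Summing with $\langle\cdot\rangle$ gives at most $432G/\tau^2$.

A variance is at most the second moment about $z_h$, and $\langle\E(Z_i(a;p,f)-z_h)^2\rangle=n\cV_f(Q)$, where $\langle\cdot\rangle$ also averages over the dependence on $h$. By Minkowski's inequality,
\[
\sqrt{\E_Q\sum_i\Var_iZ_i(h(x_i))}\le\sqrt{n\cV_f(Q)}+\frac{(\sqrt{432}+\sqrt{74})\sqrt G}\tau .
\]
The lemma follows because $\sqrt{432}+\sqrt{74}<30$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

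Let $\mathcal A=\{0,1\}$ and $h\equiv1$, and let the context be uniform on $\{-1,1\}^N$, with coordinates $x^{(j)}$. Put
\[
\epsilon:=\sqrt{\frac{\alpha(1-\tau)\ln N}{\tau n}},\qquad
\gamma:=\sqrt{\frac{\alpha\ln N}{4\tau n}},\qquad
b:=\alpha\sqrt{\frac{\ln(1/\delta)}{2\tau n}},\qquad
p:=\frac\tau{1-\epsilon}.
\]
Then $\epsilon,\gamma,b\to0$, $p\to\tau$, and $b+\gamma\epsilon=\alpha\varepsilon_n$. The $j$th candidate policy is $\pi_j(1\mid x):=p(1+\epsilon x^{(j)})$, which lies in $[\tau,1-\tau]$ for large $n$.

For $s=\pm1$, let $\theta_s:=\frac12+sb$. In instance $(j,s)$, the logging policy is $\pi_j$, action $0$ has reward zero, and action $1$ has a Bernoulli reward with mean $\theta_s-s\gamma(x^{(j)}-\epsilon)$. In this instance,
\begin{equation}\label{eq:values}
R(h)=\tfrac12-s\,\alpha\varepsilon_n .
\end{equation}
Let $\mathbb M_s$ be the law of the dataset when $j$ is drawn uniformly.

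Let $\mathbb B_\theta$ be the law of one example in which $x$ is uniform and independent of $(a,r)$, the action is Bernoulli$(p)$, and the reward is Bernoulli$(\theta)$ if $a=1$ and zero otherwise. Note that $(1+\epsilon x^{(j)})(x^{(j)}-\epsilon)=(1-\epsilon^2)x^{(j)}$. An example from instance $(j,s)$ therefore has density $1+x^{(j)}\psi_s(a,r)$ with respect to $\mathbb B_{\theta_s}$, where
\[
\psi_s(0,0)=-\frac{p\epsilon}{1-p},\qquad
\psi_s(1,r)=\epsilon-s\gamma(1-\epsilon^2)\frac{r-\theta_s}{\theta_s(1-\theta_s)} .
\]
Consequently,
\begin{equation}\label{eq:density}
\frac{d\mathbb M_s}{d\mathbb B_{1/2}^n}=\frac{d\mathbb B_{\theta_s}^n}{d\mathbb B_{1/2}^n}\cdot\frac1N\sum_{j=1}^NU_j,
\qquad U_j:=\prod_{i=1}^n\big(1+x_i^{(j)}\psi_s(a_i,r_i)\big).
\end{equation}
We study both factors under $\mathbb B_{1/2}^n$.

The logarithm of the first factor is $\sum_{i:a_i=1}\ln(1+2sb(2r_i-1))$. Its mean is $\frac{np}2\ln(1-4b^2)=-(\alpha^2+o(1))\ln(1/\delta)$, and its variance is $O(nb^2)=O(\ln(1/\delta))$. By Chebyshev's inequality, the first factor is $\delta^{\alpha^2+o_P(1)}$.

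For the second factor, we compute
\[
\E_{\mathbb B_{\theta_s}}\psi_s^2=\frac{p\epsilon^2}{1-p}+\frac{p\gamma^2(1-\epsilon^2)^2}{\theta_s(1-\theta_s)}=(2\alpha+o(1))\frac{\ln N}n .
\]
The pair $(a,r)$ takes three values. Their empirical frequencies under $\mathbb B_{1/2}^n$ and their probabilities under $\mathbb B_{\theta_s}$ have the same positive limits. Hence, with $\psi_i:=\psi_s(a_i,r_i)$, we have $\sum_i\psi_i^2=(2\alpha+o_P(1))\ln N$.

Fix $\beta\in(0,1]$ with $(1+\beta)\alpha<1$, and condition on all actions and rewards. The $U_j$ are then i.i.d.\ with mean one. Since $\max|\psi_s|\to0$,
\[
\E U_1^{1+\beta}=\prod_i\frac{(1+\psi_i)^{1+\beta}+(1-\psi_i)^{1+\beta}}2\le\exp\Big((1+o(1))\frac{\beta(1+\beta)}2\sum_i\psi_i^2\Big).
\]
The von Bahr--Esseen inequality \cite{vbe65} states that $\E|\sum_jX_j|^{1+\beta}\le2\sum_j\E|X_j|^{1+\beta}$ for independent centered variables. Together with $\E|U_1-1|^{1+\beta}\le\E U_1^{1+\beta}+1\le2\E U_1^{1+\beta}$, it gives
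\[
\E\Big|\frac1N\sum_jU_j-1\Big|^{1+\beta}\le4N^{-\beta}\,\E U_1^{1+\beta}\le4N^{\beta((1+\beta)\alpha-1)+o_P(1)} .
\]
The second factor in \eqref{eq:density} thus tends to one in probability.

Since $\alpha^2<\alpha$, the densities \eqref{eq:density} for both signs are at least $\delta^\alpha$ on an event whose $\mathbb B^n_{1/2}$-probability tends to one. This event does not depend on the estimator. So, for all large $n$ and every (possibly randomized) $\tilde R$,
\[
\mathbb M_{+1}\{\tilde R\ge\tfrac12\}+\mathbb M_{-1}\{\tilde R<\tfrac12\}\ge(1-o(1))\,\delta^\alpha>2\delta .
\]
One of the two terms exceeds $\delta$, and hence so does the corresponding probability for some $j$. By \eqref{eq:values}, the error on that event is at least $\alpha\varepsilon_n$. \qed

\end{document}
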